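# A Sharp Threshold for Approximate Enumeration of Rule Models with Submodular Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Hara and Ishihata (2018) enumerate rule models by running a learner on subsets of the candidate rules. They proved that a learner with approximation ratio $\alpha$ gives a list that is sorted up to the factor $\alpha$, which is $1-1/e\approx0.632$ for greedy rule set learning. We ask how accurate the order can be when the learner may have any constant ratio. For models of at most $I$ rules and a black-box monotone submodular objective, the threshold is
$$\beta^*=\min_{0\le x\le1}(2-x)^{-x}=0.8151\ldots$$
Above $\beta^*$, for every constant-ratio learner that depends only on the candidates given to it, every enumeration algorithm needs $e^{\Omega(I)}$ evaluations in the worst case before its first output. Below $\beta^*$, and for large $I$, we construct a deterministic learner with a small constant ratio whose models are listed with polynomial delay. For the coverage objective of rule sets, the construction attains every factor below one.

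## 1 Introduction

**Background and Motivation** A user who is shown a list of rule models will usually read only its beginning. An enumeration algorithm should therefore make two promises.

- Model quality: the learner returns a model within a factor $\alpha$ of the optimum.
- Order quality: each listed model has at least $\beta$ times the value of every later one.

Hara and Ishihata (2018) proved that their approximate algorithm achieves $\beta=\alpha$. In one of their experiments, however, the greedy learner produced an exactly sorted list. This raises the question of whether $\beta$ can be made much larger than $\alpha$ in the worst case.

If the learner keeps all candidates whenever they fit into a model, then an optimal model belongs to the list. In that case $\beta>1-1/e$ is ruled out by the hardness of maximization (Nemhauser and Wolsey 1978; Feige 1998). This argument says nothing about learners that sometimes leave part of the budget unused. We show that such learners do better, and we determine by how much.

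**Contributions** Our results concern monotone submodular objectives and models of at most $I$ rules.

1. We prove that, for $\beta>\beta^*$, an algorithm that makes polynomially many black-box evaluations before its first output forces $\alpha\le I^{-\Omega(1)}$. The bound covers every enumeration algorithm and every learner that depends only on the candidates given to it (Section 4).
2. We prove that the threshold is sharp. For each $\beta<\beta^*$ and all large $I$, a learner with constant $\alpha$ makes the algorithm of Hara and Ishihata $\beta$-correct with polynomial delay. For their coverage objective, this holds for each $\beta<1$. The constant $\alpha$ depends on $\beta$ and is very small (Section 5).
3. We show that, for large $I$, $\beta=0.647$ is attainable while keeping $\alpha=1-1/e$ (Section 6).

Later work lists or samples near-optimal rule models by search (Mata, Kanamori, and Arimura 2022; Ciaperoni, Xiao, and Gionis 2024), or approximately enumerates minimal solutions of minimization problems (Kobayashi, Kurita, and Wasa 2020). To our knowledge, $1-1/e$ has remained the best order guarantee for a polynomial-time learner with constant ratio.

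The closest lower bound is that of Dughmi and Vondrák (2011). They amplify a constant gap along nested hidden sets to rule out nearly truthful mechanisms. We borrow this amplification, together with the masking of small sets used by Svitkina and Fleischer (2011). Our learner uses non-oblivious local search (Filmus and Ward 2014) in the block form of Buchbinder and Feldman (2024). Rubinstein and Zhao (2022) exceed $1-1/e$ on average over budgets, for a different benchmark and without determining the best constant. The new ingredients here are an extremal hidden-set function, a potential that matches it exactly, and a stopping rule that turns the potential into a learner.

**Settings and Notations** An instance consists of a finite ordered set $T$ of candidate rules, a bound $I$, and a monotone submodular function $f:2^T\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$. A model is a set of at most $I$ rules. We write $f(v|X)=f(X\cup\{v\})-f(X)$, $[K]=\{1,\dots,K\}$, and
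$$\mathrm{OPT}_k(S)=\max\{f(X);\ X\subseteq S,\ |X|\le k\}.$$
Ties are broken by a fixed order. Evaluations of $f$ and arithmetic operations have unit cost.

Throughout, $\kappa=1.4547\ldots$ is the root of $\kappa(1+\ln\kappa)=2$, and $p=2-\kappa=0.5452\ldots$. Then $\ln\kappa=p/\kappa$, so $p$ maximizes the concave function $x\ln(2-x)$, and $\beta^*=\kappa^{-p}$.

## 2 Preliminaries

**Rule Set** A rule set predicts the positive class when at least one of its rules applies. In the formulation of Hara and Ishihata (2018), $f(X)$ is the fraction of positive training examples covered by $X$. We call this the *coverage objective*. It is monotone and submodular.

**Greedy Method** A greedy step adds an unchosen rule of $S$ with the largest gain, and does nothing if $S$ is exhausted. We use the following standard facts (Nemhauser, Wolsey, and Fisher 1978). Successive greedy gains are nonincreasing, and for $X\subseteq S$,
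$$\mathrm{OPT}_k(S)\le f(X)+k\max_{v\in S}f(v|X).\tag{1}$$
Hence $j$ greedy steps from any starting set reach the value $(1-e^{-j/k})\mathrm{OPT}_k(S)$. Also,
$$\mathrm{OPT}_k(S)\ge(k/k')\,\mathrm{OPT}_{k'}(S)\qquad(k\le k').\tag{2}$$

## 3 Problem Formulation

A *learner* maps instances to models. For $S\subseteq T$, we write $\texttt{Alg}(S)$ for its output on the instance restricted to $S$. Thus $\texttt{Alg}(S)$ depends only on $S$, $I$, and the values of $f$ on subsets of $S$. The models to be listed are $\mathcal M_{\rm all}=\{\texttt{Alg}(S);\ S\subseteq T\}$.

The next assumption and definition are those of Hara and Ishihata (2018), with separate symbols for the two factors.

**Assumption 1.** (i) The learner has ratio $\alpha$, i.e., $f(\texttt{Alg}(S))\ge\alpha\,\mathrm{OPT}_I(S)$. (ii) If $\texttt{Alg}(S)\subseteq S'\subseteq S$, then $\texttt{Alg}(S')=\texttt{Alg}(S)$.

**Definition 2** (Correctness). A nonempty list $m^{(1)},m^{(2)},\dots$ of distinct members of $\mathcal M_{\rm all}$ is *$\beta$-correct* if it has two properties.

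- Necessity: $f(m^{(j)})\ge\beta f(m^{(k)})$ for $j<k$.
- Sufficiency: it contains every $m\in\mathcal M_{\rm all}$ with $\beta f(m)>f(m^{(j)})$ for some $j$.

Together these imply
$$f(m^{(1)})\ge\beta f(m)\quad\text{for all }m\in\mathcal M_{\rm all}.\tag{3}$$

**Problem 3.** For which $\beta$ is there a learner, with ratio $\alpha>0$ independent of the instance, whose models can be listed $\beta$-correctly with polynomial delay?

Table 1 summarizes the answers.

Table 1: Enumeration with polynomial delay, for large $I$.

| Objective | Order $\beta$ | Ratio $\alpha$ | Result |
|---|---|---|---|
| Monotone submodular | $0.647$ | $1-1/e$ | Theorem 14 |
| Monotone submodular | any $\beta<\beta^*$ | constant | Theorem 13 |
| Monotone submodular, black box | any $\beta>\beta^*$ | necessarily $I^{-\Omega(1)}$ | Theorem 7 |
| Coverage | any $\beta<1$ | constant | Theorem 13 |

All our positive results use the enumeration algorithm of Hara and Ishihata, which follows Lawler (1972).

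> **Algorithm 1** (Enumeration)
> 1. Insert $(\texttt{Alg}(T),T,\emptyset)$ into a heap.
> 2. Extract a triple $(m,S,F)$ with the largest $f(m)$, and output $m$ if it is new.
> 3. For each $v\in m\setminus F$, insert $(\texttt{Alg}(S\setminus\{v\}),S\setminus\{v\},F)$ and then add $v$ to $F$.
> 4. Repeat from step 2 until the heap is empty.

We call a learner *$\beta$-monotone* if $f(\texttt{Alg}(S))\ge\beta f(\texttt{Alg}(S'))$ for all $S'\subseteq S$.

We call a procedure *sequential* if its output on $S$ is an ordered list $v_1,\dots,v_k$ with the following property. Whenever $\{v_1,\dots,v_j\}\subseteq S'\subseteq S$, its output on $S'$ begins with $v_1,\dots,v_j$, and ends there if $j=k$. A sequential learner satisfies Assumption 1(ii). For such a learner, we run step 3 in the order of the list.

**Lemma 4.** With a sequential $\beta$-monotone learner, Algorithm 1 lists all of $\mathcal M_{\rm all}$ and is $\beta$-correct whenever it is stopped. It makes at most $I$ learner calls between consecutive outputs.

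*Proof.* Write $[F,S]=\{S';\ F\subseteq S'\subseteq S\}$. By induction and sequentiality, $F$ is a prefix of $m$ in every triple. Step 3 partitions $[F,S]$ into $[m,S]$ and the intervals of the children. Hence the intervals $[m,S]$ of all triples partition $2^T$. The learner equals $m$ on $[m,S]$, so every model occurs. Since $m\in[m,S]$, no model occurs twice, which bounds the delay.

Suppose that $m''$ is output after $m$. Its triple equals or descends from a triple $(m',S',F')$ that was in the heap just before $m$ was extracted. Thus $f(m)\ge f(m')\ge\beta f(m'')$. This proves necessity for the complete list, which implies sufficiency for each prefix. □

## 4 Lower Bound

In this section, we show that no factor above $\beta^*$ is attainable with a constant ratio. We hide an instance inside a larger one that appears worse by a factor close to $\beta^*$. By (3), the value of the first output can fall only by the factor $\beta$. Repeating this step forces the value in the initial instance to be small.

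**Construction** Let $u$ be the symmetric function on $\mathbb R_{\ge0}^2$ with $u(0,0)=0$ and
$$u(x,y)=x^p+\frac p\kappa\,y\,x^{p-1}\qquad(x\ge y,\ x>0).$$
For an integer $d\ge4$, put
$$\theta=\frac2{d-2},\qquad r=1+(1-p)\theta,\qquad c=\Big(\frac r{1+\theta}\Big)^{1-p},\qquad\Lambda=c\,\kappa^p.$$
Then $\kappa\theta\le r$ and $1\le r\le\kappa$. Moreover, $\Lambda\to1/\beta^*$ as $d\to\infty$. Define
$$g(a,b)=\begin{cases}(a+b)^p&\text{if }a\le\theta b,\\ c\,u(\kappa a,rb)&\text{otherwise.}\end{cases}$$
In particular, $g(a,0)=\Lambda a^p$.

**Lemma 5.** Away from the origin, $g$ is continuously differentiable. Its partial derivatives are positive and nonincreasing in both variables, and
$$(a+b)\max\{g_a,g_b\}\le g.\tag{4}$$

*Proof.* For $x\ge y$ and $z=y/x$,
$$u_x=px^{p-1}\Big(1-\frac{(1-p)z}\kappa\Big),\qquad u_y=\frac p\kappa x^{p-1},$$
$$u_{xx}=-p(1-p)(1-z)x^{p-2},\qquad u_{xy}=-\frac{p(1-p)}\kappa x^{p-2},\qquad u_{yy}=0.$$
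Since $\kappa-(1-p)=1$, we have $u_x=u_y$ on the diagonal. Thus $u$ is continuously differentiable across it.

At $(a,b)=(\theta,1)$, both formulas for $g$ have value $(1+\theta)^p$ and $a$-derivative $p(1+\theta)^{p-1}$. Both are homogeneous of degree $p$, so their values and gradients agree along the ray $a=\theta b$. On each piece, the first derivatives are positive and the second derivatives are nonpositive. It remains to check (4).

- If $a\le\theta b$, the left side of (4) is $pg$.
- If $\theta b\le a\le rb/\kappa$, put $x=rb$. Then $g_a=cpx^{p-1}$ and $g_b=g_a\,(r-(1-p)a/b)\le g_a$. Also $g=cx^{p-1}(rb+pa)\ge(a+b)g_a$.
- If $a\ge rb/\kappa$, put $x=\kappa a$ and $z=rb/x\le1$. Then $g_a=cpx^{p-1}(\kappa-(1-p)z)$ and $g_b=cpx^{p-1}r/\kappa\le g_a$. Further,
$$(a+b)g_a\le cx^p\cdot p\,(1/\kappa+z)(\kappa-(1-p)z).$$
The factor multiplying $cx^p$ is a quadratic that increases on $[0,1]$. Its value at $z=1$ is $p(1+1/\kappa)<0.93$, whereas $g\ge cx^p$. □

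**Lemma 6.** For $U\subseteq T$ and $\ell,\lambda>0$, the function
$$\hat f(X)=\min\{|X|,\ \ell+\lambda\,g(|X\cap U|,|X\setminus U|)\}$$
is monotone and submodular, with $\hat f(\emptyset)=0$. If $U$ is a uniformly random subset of size $|T|/d$, then for each fixed $X$,
$$\Pr\big[\hat f(X)\ne\min\{|X|,\ell+\lambda|X|^p\}\big]\le e^{-2\ell/d^2}.$$

*Proof.* Let $G(X)$ be the second term of the minimum. It is monotone and submodular by Lemma 5, so $\hat f$ is monotone. The submodular inequality for $X,Y$ is immediate if the same term attains the minimum at both sets.

Otherwise, say $\hat f(X)=|X|$ and $\hat f(Y)=G(Y)\le|Y|$. By (4), $\lambda g_a$ and $\lambda g_b$ are at most one at the point corresponding to $Y$, and hence at all larger points. Therefore
$$\hat f(X\cap Y)+\hat f(X\cup Y)\le|X\cap Y|+G(Y)+|X\setminus Y|=\hat f(X)+\hat f(Y).$$

The two functions in the last claim agree if $|X|\le\ell$. They also agree if $|X\cap U|\le2|X|/d$, which is the condition $a\le\theta b$. Hoeffding's (1963) inequality for sampling without replacement bounds the probability of $|X\cap U|>2|X|/d$ by $e^{-2|X|/d^2}$. □

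**Hardness** The next theorem does not need Assumption 1(ii), and the learner need not be efficient. The enumeration algorithm accesses $f$ only by evaluations, and those made inside its learner calls are counted.

**Theorem 7.** Let $\beta^*<\beta\le1$ and $0<\eta<1-\ln\beta/\ln\beta^*$. There is a constant $C$ such that the following holds for all $Q\ge I\ge2$. Suppose that, on all instances with bound $I$ and at most $I^C$ candidates,

- a learner has ratio $\alpha$, and
- an algorithm lists its models $\beta$-correctly, with at most $Q$ evaluations before the first output.

Then
$$\alpha\le C\Big(\frac{\ln Q}I\Big)^{\eta}.$$
The learner and the algorithm may share random bits, provided that on each instance the ratio and the correctness hold with probability at least $1-1/I$.

*Proof.* Fix $d$ so large that $\Lambda>1$ and $1-\ln(1/\beta)/\ln\Lambda\ge\eta$. Put $\ell=2d^2\ln Q$. By enlarging $C$, we may assume that $I$ is large and that $\ell<I$. Let
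$$L=\Big\lceil\frac{\ln(I/\ell)}{\ln\Lambda}\Big\rceil,\qquad\lambda_i=I^{1-p}\Lambda^{-i}.$$
Fix a set $T_L$ of $d^LI\le I^C$ candidates. For $i=L,\dots,1$, choose $T_{i-1}\subset T_i$ uniformly among the subsets of size $|T_i|/d$. On $T_i$, define
$$f_i(X)=\min\{|X|,\ \ell+\lambda_i|X|^p\}.$$
This is a nondecreasing concave function of $|X|$, so it is a valid objective. For $i\ge1$, let $\hat f_i$ be the function of Lemma 6 on $T_i$, with $U=T_{i-1}$ and $\lambda=\lambda_i$. Since $g(a,0)=\Lambda a^p$, the restriction of $\hat f_i$ to $T_{i-1}$ is exactly $f_{i-1}$.

Let $m_i$ be the first output on $(T_i,f_i)$. Condition on $T_i$ and the random bits. The evaluated sets and $m_i$ are then fixed, while $T_{i-1}$ is still uniform. By Lemma 6, $f_i$ and $\hat f_i$ agree on all these sets except with probability at most $(Q+1)Q^{-4}$. When they agree, $m_i$ is also the first output on $(T_i,\hat f_i)$.

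Since $L=O(\ln I)$, we have $L(Q+1)Q^{-4}+(2L+1)/I<1$. We can therefore fix an outcome in which all these agreements hold and the guarantees hold on all $2L+1$ instances.

The model $m_{i-1}$ is the learner's output on a restriction of $(T_{i-1},f_{i-1})$. That restriction is also a restriction of $(T_i,\hat f_i)$, so $m_{i-1}$ belongs to $\mathcal M_{\rm all}$ for the latter instance. By (3),
$$f_i(m_i)=\hat f_i(m_i)\ge\beta\hat f_i(m_{i-1})=\beta f_{i-1}(m_{i-1}).$$
At the bottom, $|T_0|=I$ and $f_0(T_0)=I$, so $f_0(m_0)\ge\beta\alpha I$. At the top, $f_L(m_L)\le\ell+I\Lambda^{-L}\le2\ell$. Consequently,
$$\alpha\le2\beta^{-L-1}\frac\ell I\le2\beta^{-2}\Big(\frac\ell I\Big)^{1-\ln(1/\beta)/\ln\Lambda}\le2\beta^{-2}\Big(\frac\ell I\Big)^\eta.\qquad\square$$

**Applications** For $\beta>\beta^*$, a constant ratio requires $Q=e^{\Omega(I)}$. For exact order, polynomially many evaluations allow only $\alpha\le I^{-1+o(1)}$. This is nearly tight, because the learner that returns the best single rule is sequential and 1-monotone with ratio $1/I$.

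## 5 Enumeration up to the Threshold

In this section, we construct learners that match Theorem 7. Their strengths and weaknesses are as follows.

**Pros.** They are deterministic, satisfy Assumption 1, and approach the best possible order factor.

**Cons.** Their ratios are very small, and their running times have large constant factors.

We first reduce the task to estimating the optimum in a nearly monotone way. We then build the estimates by local search.

**Definition 8** (Estimator). A *$\beta$-estimator* is a polynomial-time procedure with a sufficiently large integer parameter $s$. On input $S$, it sequentially selects a list $W(S)$ of at most $s/2$ rules and computes a number $E(S)$. For a constant $C$, it satisfies:

- E1. $\mathrm{OPT}_s(S)\le E(S)\le C\,\mathrm{OPT}_s(S)$.
- E2. $E(S)\ge\beta E(S')$ if $S'\subseteq S$.
- E3. $E(S')=E(S)$ if $W(S)\subseteq S'\subseteq S$.

**Stopping Rule** Suppose we have a $\beta$-estimator with $0<\beta<1$. Put $\gamma=\sqrt\beta$, and choose integers $M,R\ge2$ with $1-e^{1-M}\ge\gamma$ and $\gamma^{2-R}\ge C$. Let $s=\lfloor I/M^R\rfloor$ and $s_i=M^is$ for $0\le i\le R$.

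> **Algorithm 2** (Learner)
> 1. Run the estimator and set $\rho_0=E(S)$.
> 2. Extend $W(S)$ greedily. Let $G_j$ be the list after $j-|W(S)|$ steps.
> 3. When $j$ reaches $s_i$ with $i\ge1$, set $\rho_i=\gamma^{i-R}f(G_{s_i})$.
> 4. Return $G_j$ for the first $j\ge s$ with $f(G_j)\ge\min\{\rho_i;\ s_i\le j\}$.

**Lemma 9.** Algorithm 2 is a sequential $\beta/(1+2/s)$-monotone learner with ratio $\gamma/(2M^R)$.

*Proof.* The algorithm stops by $j=s_R\le I$. Its stopping test depends only on $E(S)$ and the rules already selected. Thus it is sequential by E3 and the sequentiality of $W$.

For the analysis, continue the greedy steps up to $s_R$, and let $\rho(S)=\min_{0\le i\le R}\rho_i(S)$. We claim that the returned list $G_j$ satisfies
$$\rho(S)\le f(G_j)\le(1+2/s)\rho(S).\tag{5}$$
The first inequality follows from the stopping test. If $j=s$, then $f(G_s)\le\rho_0$ by E1, and $f(G_s)\le\rho_i$ for $i\ge1$ by monotonicity of $f$. If $j>s$, then $f(G_{j-1})\le\rho_i$ for every $i$. This follows from the failed test when $s_i\le j-1$, and from monotonicity otherwise. At least $s/2$ greedy steps precede the last one, so its gain is at most $(2/s)f(G_{j-1})$. This proves (5).

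There are $(M-1)s_{i-1}$ greedy steps between $s_{i-1}$ and $s_i$, so
$$f(G_{s_i})\ge\gamma\,\mathrm{OPT}_{s_{i-1}}(S).\tag{6}$$
For $S'\subseteq S$, E1, E2 and (6) give
$$\rho_0(S)\ge\beta\rho_0(S'),\qquad\rho_1(S)\ge\gamma^{2-R}\mathrm{OPT}_s(S)\ge\rho_0(S'),$$
$$\rho_i(S)\ge\gamma^{i+1-R}\mathrm{OPT}_{s_{i-1}}(S')\ge\beta\rho_{i-1}(S')\qquad(i\ge2).$$
Hence $\rho(S)\ge\beta\rho(S')$, and (5) gives the stated monotonicity. Finally, $\rho(S)\ge\gamma\,\mathrm{OPT}_s(S)$ by E1 and (6). The ratio follows from (2). □

**Local Search** Let $\Phi$ be a monotone submodular potential on sets of pairs $(v,i)\in T\times[K]$, with $\Phi(\emptyset)=0$. Let $N\ge1$ be an integer and $0<\delta<1$.

> **Algorithm 3** (Local Search)
> 1. Start from $B=\emptyset$, and stop if $S$ is empty.
> 2. Find $e^+\in S\times[K]$ with the largest gain $\Phi(e^+|B)$.
> 3. If $|B|=N$, find $e^-\in B$ with the smallest loss $\mu=\Phi(e^-|B\setminus\{e^-\})$. Otherwise, set $\mu=0$.
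> 4. If $\Phi(e^+|B)\le\mu+\delta\Phi(B)/N$, stop. Otherwise, remove $e^-$ if $|B|=N$, insert $e^+$, and return to step 2.

We let $W(S)$ list every rule that was *ever* inserted, in order of first insertion. Keeping the removed rules is what secures Assumption 1(ii). At termination, every pair $e\in S\times[K]$ satisfies
$$N\,\Phi(e|B)\le\sum_{e'\in B}\Phi(e'|B\setminus\{e'\})+\delta\Phi(B).\tag{7}$$

**Lemma 10.** Let $\Gamma$ be a score on sets of pairs, and let $\Gamma^*(S)$ be its maximum over $A\subseteq S\times[K]$ with $|A|\le N$. Assume that $K$ is polynomially bounded, and that $\Phi$ and $\Gamma$ are computable in polynomial time and do not depend on $S$. Suppose that $2N/\delta\le s/2$, that $\Gamma^*(S)$ is within constant factors of $\mathrm{OPT}_s(S)$, and that the final $B$ always satisfies $\Gamma(B)\ge\beta\Gamma^*(S)$. Then $W(S)$ and a constant multiple of $\Gamma(B)$ form a $\beta$-estimator.

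*Proof.* The first $N$ insertions are greedy, so they reach at least half of the largest potential of $N$ pairs. By submodularity, each later step multiplies the potential by more than $1+\delta/N\ge2^{\delta/N}$. Hence there are at most $N+N/\delta\le s/2$ insertions.

Deleting candidates leaves the run unchanged until a deleted rule would have been inserted. It also cannot increase the largest gain in the final test. This proves sequentiality and E3. Condition E1 follows by scaling. Condition E2 holds because $\beta\Gamma^*(S)\le\Gamma(B)\le\Gamma^*(S)$ and $\Gamma^*$ is monotone in $S$. □

**Coverage Objective** Here we use the concavity of coverage under independent sampling. This idea is due to Dughmi, Roughgarden, and Yan (2011), and was combined with local search by Dughmi et al. (2011).

**Lemma 11.** For the coverage objective, with the training data given, a $\beta$-estimator exists for every $\beta<1$.

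*Proof.* Choose $\delta$ with $1/(1+2\delta)\ge\beta$, and put $N=\lfloor\delta s/4\rfloor$ and $K=N+1$. For a positive example, let $y_B$ count the pairs of $B$ whose rule covers it. Put
$$\chi(y)=1-(1-\delta)^y,\qquad\Delta(y)=\chi(y+1)-\chi(y),\qquad\Phi(B)=\Gamma(B)=\mathbb E\,\chi(y_B),$$
where $\mathbb E$ averages over the positive examples.

Let $|A|\le N$. For each $(v,j)\in A$, apply (7) to a pair $(v,i)\notin B$, which exists because $K>N$. Summing gives
$$\mathbb E[y_A\Delta(y_B)]\le\mathbb E[y_B\Delta(y_B-1)]+\delta\Phi(B).$$
Concavity gives $\chi(y_A)\le\chi(y_B)+(y_A-y_B)\Delta(y_B)$, and also
$$y\,(\Delta(y-1)-\Delta(y))=\delta y\Delta(y-1)\le\delta\chi(y).$$
Thus $\Phi(A)\le(1+2\delta)\Phi(B)$. Since $\delta\,\mathrm{OPT}_N(S)\le\Gamma^*(S)\le\mathrm{OPT}_N(S)$, Lemma 10 applies by (2). □

**Submodular Objective** In general this concavity fails. We instead average over sample sizes $t$, with a weight that is locally a power of $t$. The exponent changes slowly, and the worst exponent turns out to be the $p$ of Section 4.

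**Lemma 12.** For monotone submodular objectives, a $\beta$-estimator exists for every $\beta<\beta^*$.

*Proof.* We will choose a small constant $\varepsilon\in(0,1]$ and then a large integer constant $n$. Put
$$K=n^2,\quad k=\lfloor s/(4n^2)\rfloor,\quad N=nk,\quad\delta=1/n,\quad V=\mathrm{OPT}_k(S).$$
Then $2N/\delta\le s/2$. In this proof, the constants in $O(\cdot)$ are absolute.

*Step 1: the potential and the score.* For a set $A$ of pairs and $P\subseteq[K]$, let $A_P=\{v;\ (v,i)\in A\text{ for some }i\in P\}$. Define $\phi_A(b)=\mathbb Ef(A_P)$, where $P$ is uniform of size $b$. Extend $\phi_A$ linearly between integers, and as a constant beyond $K$. It is nondecreasing and concave. If $|A|\le N$, then $\mathbb E|A_P|\le kb/n$, so (2) gives
$$\phi_A(t)\le(1+\tau)V,\qquad\text{where }\tau=t/n.\tag{8}$$
Define
$$w(t)=\tau^{-1/2}(\tau^\varepsilon+\tau^{-\varepsilon})^{-1/\varepsilon},\qquad q(t)=-\frac{tw'(t)}{w(t)}=\frac12+\tanh(\varepsilon\ln\tau).$$
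Then $w\le\min\{\tau^{1/2},\tau^{-3/2}\}$, $-1/2<q<3/2$, and $0\le tq'\le\varepsilon$. Write $\langle h\rangle=\int_0^\infty w(t)h(t)\,dt/t$. For the bounded, continuous, piecewise smooth functions used below, integration by parts gives
$$\langle th'\rangle=\langle qh\rangle.\tag{9}$$
With $\omega=(2-q)w>0$ and $\pi_b=\int_{b-1}^b\omega(t)\,dt$, set
$$\Phi(A)=\sum_{b=1}^K\frac{\pi_b}b\,\phi_A(b),\qquad\Gamma(A)=\langle\phi_A(t/\kappa)\rangle=\int_0^\infty w(\kappa t)\phi_A(t)\frac{dt}t.$$
Both are fixed nonnegative combinations of the $2^K$ values $f(A_P)$. In particular, $\Phi$ is monotone and submodular.

Let $B$ be the result of Algorithm 3, and let $A\subseteq S\times[K]$ with $|A|\le N$. Write $\phi=\phi_B$ and $\psi=\phi_A$. Define $\Psi(a,b)=\mathbb Ef(A_{P'}\cup B_P)$ for independent uniform sets with $|P'|=a$ and $|P|=b$. Extend $\Psi$ bilinearly, and as a constant in each argument beyond $K$.

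By submodularity, $\Psi$ is concave in each argument, and $D(t)=\Psi(1,t)-\Psi(0,t)\ge0$ is nonincreasing. Moreover,
$$\Psi(a,t)-\phi(t)\le\min\{aD(t),\ \psi(a)\}.\tag{10}$$

*Step 2: local optimality.* For each rule $v$,
$$\frac1K\sum_{i=1}^K\Phi((v,i)|B)=\frac1K\sum_b\pi_b\,\mathbb E_{|P|=b}f(v|B_P).$$
The sum of the right side over $(v,j)\in A$ is at least $\sum_b\pi_bD(b)$, by submodularity. Hence $\sum_b\pi_bD(b)\le N\max_e\Phi(e|B)$.

The individual losses of the pairs with index $i$ sum to at most the loss from removing all of them together. Thus
$$\sum_{e\in B}\Phi(e|B\setminus\{e\})\le\sum_b\frac{\pi_b}b\,\mathbb E_{|P|=b}\sum_{i\in P}\big(f(B_P)-f(B_{P\setminus\{i\}})\big)=\sum_b\pi_b\big(\phi(b)-\phi(b-1)\big).$$
The last sum is $\langle(2-q)t\phi'\rangle$. By (9) applied to $(2-q)\phi$, it equals $\langle(q(2-q)+tq')\phi\rangle$. Since $\phi(t)/t$ is nonincreasing, (8) also gives $\Phi(B)\le\langle(2-q)\phi\rangle=O(V)$. Therefore (7) yields
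$$\sum_b\pi_bD(b)\le\langle(q(2-q)+\varepsilon)\phi\rangle+O(V/n)=O(V).\tag{11}$$

*Step 3: mixing the two solutions.* Put $h(t)=\Psi(t/\kappa,t)$. We claim that
$$\langle(2-q)(h-\phi)\rangle\le\kappa^{-1}\langle(q(2-q)+\varepsilon)\phi\rangle+O(n^{-1/4}V).\tag{12}$$
For $t\notin[\sqrt n,K]$, we use $h-\phi\le(1+\tau)V$, from (8) and (10). By the bound on $w$, these $t$ contribute $O(n^{-1/4}V)$.

By (10), the remaining $t$ contribute at most $\kappa^{-1}\int_{\sqrt n}^K\omega D\,dt$. Since $|(\ln\omega)'|\le4/t$, we have $\omega(t)\le(1+O(n^{-1/2}))\,\omega(t-1)$ in this range. Also $D(t)\le D(b)$ on $[b,b+1]$. The integral is thus at most $(1+O(n^{-1/2}))\sum_b\pi_bD(b)$, and (11) proves (12).

Concavity in each argument gives $a\Psi_a\le\Psi-\phi(b)$ and $b\Psi_b\le\Psi-\psi(a)$. Adding these at $(a,b)=(t/\kappa,t)$, we obtain, for all but finitely many $t$,
$$\psi(t/\kappa)\le2h(t)-th'(t)-\phi(t).$$
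Integrating and using (9) and (12) gives
$$\Gamma(A)\le\langle(H(q)+\varepsilon)\phi\rangle+O(n^{-1/4}V),\qquad H(q)=1-q+\frac{q(2-q)}\kappa.\tag{13}$$

*Step 4: the constant.* The function $H$ is concave, with $H(p)=1$ and $H'(p)=-p/\kappa=-\ln\kappa$. Hence
$$H(q)\le1+(p-q)\ln\kappa\le\kappa^{p-q}.$$
The bounds on $q$ and $tq'$ give $w(t)\le\kappa^{q(t)+\varepsilon}w(\kappa t)$ and $w(t)\le2w(\kappa t)$. Maximizing (13) over $A$ therefore gives
$$\Gamma^*(S)\le(\kappa^{p+\varepsilon}+2\varepsilon)\,\Gamma(B)+O(n^{-1/4}V).\tag{14}$$

To absorb the error, take a set $X$ attaining $\mathrm{OPT}_k(S)$ and let $A=X\times[n]$. A uniform $n$-subset of $[K]$ meets $[n]$ with probability at least $1-(1-1/n)^n>1/2$. Thus $\phi_A(t)\ge V/2$ for $t\ge n$. It follows that $\Gamma^*(S)\ge c_\varepsilon V$, where $c_\varepsilon>0$ does not depend on $n$.

Since $\kappa^p<1/\beta$, we can choose $\varepsilon$ and then $n$ so that (14) implies $\Gamma(B)\ge\beta\Gamma^*(S)$. Finally, $\Gamma^*(S)=O(V)$ by (8), and $V$ is within a constant factor of $\mathrm{OPT}_s(S)$ by (2). Lemma 10 applies. □

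**Correctness** We now combine the lemmas.

**Theorem 13.** For every $0<\beta<\beta^*$, there are $\alpha>0$ and $I_0$ with the following property. For $I\ge I_0$, a deterministic polynomial-time learner satisfies Assumption 1 with ratio $\alpha$, and makes Algorithm 1 $\beta$-correct with polynomial delay. For the coverage objective, with the training data given, the same holds for every $0<\beta<1$.

*Proof.* By Lemma 12 or Lemma 11, there is a $\beta_1$-estimator with $\beta<\beta_1<1$. For large $I$, we have $\beta_1/(1+2/s)\ge\beta$. Apply Lemmas 9 and 4. □

## 6 Enumeration without Loss of Ratio

A smaller improvement of the order costs nothing in the worst-case ratio. It suffices to stop the greedy method early.

Let $G_j$ be the result of $j$ greedy steps from the empty set, and put $\xi_i=(1-e^{-i/I})/(1-e^{-1})$. The learner returns $G_j$ for the first $j\ge1$ with
$$f(G_j)\ge\min_{1\le i\le j}f(G_i)/\xi_i.$$

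**Theorem 14.** Let $\beta<\beta_0=1-e^{-3/2}/(1-e^{-1})=0.64701\ldots$. This learner satisfies Assumption 1 with $\alpha=1-1/e$. For large $I$, it makes Algorithm 1 $\beta$-correct with polynomial delay.

*Proof.* The learner is sequential and stops by $j=I$. Put $\rho(S)=\min_{1\le i\le I}f(G_i)/\xi_i$. The greedy bound gives $f(G_j)\ge\rho(S)\ge(1-1/e)\mathrm{OPT}_I(S)$.

Assume $f(S)>0$, since otherwise all values are zero. For $i\le j$, we have $f(G_j)\le(j/i)f(G_i)$ and $\xi_i\le i/((1-1/e)I)$. So the learner stops at some $j\ge(1-1/e)I$. As in Lemma 9, $f(G_{j-1})\le\rho(S)$, and hence $f(G_j)\le(1+O(1/I))\rho(S)$. By Lemma 4, it suffices to show that $\rho(S)\ge\sigma\beta_0\rho(S')$ for $S'\subseteq S$, where $\sigma=1-1/I$.

We may assume $\rho(S')>0$ and scale $f$ so that $\rho(S')=1-1/e$. Then $\mathrm{OPT}_k(S)\ge1-e^{-k/I}$ for $0\le k\le I$. We interpolate (1) linearly in $k$. On each interval, the interpolant of $1-e^{-k/I}$ has at least $e^{-1/I}\ge\sigma$ times the true slope. The greedy run on $S$ therefore satisfies
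$$f(G_i)+yI\,\big(f(G_{i+1})-f(G_i)\big)\ge\sigma(1-e^{-y})\qquad(0\le y\le1).\tag{15}$$

Define $z(x)=1-(1+\sqrt{2x})e^{-\sqrt{2x}}$ for $x\le1/2$, and $z(x)=1-e^{-1}-e^{-1/2-x}$ for $x\ge1/2$. This function is concave with $z'\le1$. It satisfies $z+yz'=1-e^{-y}$ at $y=\min\{1,\sqrt{2x}\}$.

We claim that $f(G_i)\ge\sigma z(i/I)$. For $i=1$, this follows from $f(G_1)\ge1-e^{-1/I}\ge\sigma/I$. For the inductive step, take $x=i/I$ and the corresponding $y$, which has $yI\ge1$. Then (15) gives
$$f(G_{i+1})\ge\sigma\big(z(x)+z'(x)/I\big)\ge\sigma z(x+1/I).$$

Since $e^xz'(x)$ is nonincreasing and $z(0)=0$, the ratio $z(x)/(1-e^{-x})$ is nonincreasing. Its value at $x=1$ is $\beta_0$. Thus $\rho(S)\ge\sigma\beta_0(1-1/e)$, as required. □

## 7 Conclusion

We have determined how far the order guarantee of approximate enumeration can be raised while the learner keeps a constant ratio. For black-box monotone submodular objectives and large models, the threshold is $\beta^*=0.8151\ldots$. For the coverage objective, every factor below one is attainable.

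The endpoint cases, $\beta=\beta^*$ in general and $\beta=1$ for coverage, remain open. So does the best ratio $\alpha$ for a given $\beta$ below the threshold. The ratios in Theorem 13 are too small for practical use, and it would be valuable to know how much of this loss is necessary.
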